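# ON THE HAMILTONIAN AT INFINITY IN OPTIMAL PROBLEMS WHOSE CRITERION MAY DIVERGE

Claude

*Autonomous unpublished manuscript*

Michel proved that the maximized Hamiltonian of a smooth autonomous discounted problem vanishes at infinity, for some multiplier, if the optimal criterion converges. We remove the convergence assumption. For any real discount rate, and without state constraints, a weakly overtaking optimal solution has a multiplier whose Hamiltonian is bounded by two numbers computed from the utility path. When these numbers are finite, the bounds are the best possible. For an overtaking optimal solution with a unique and normal multiplier the bounds coincide, and under positive discounting the criterion must then converge. Finally, we show that a single multiplier satisfies a condition of this kind for every symmetry in a given family, Michel's condition being that of time translation.

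## 1. INTRODUCTION

THE MAXIMUM PRINCIPLE holds on an infinite horizon, but it supplies no boundary condition at infinity (Halkin [**6**]). For autonomous discounted problems, Michel [**11**] found one: the multiplier can be chosen so that the maximized Hamiltonian tends to zero. His proof shifts the tail of the optimal trajectory in time and differentiates the value of that tail. The value must therefore be finite. Yet overtaking criteria were introduced precisely for problems in which it need not be.

Michel's theorem has been extended to nonsmooth data by Ye [**15**], and to more general dependence of the integrand on time by Seierstad and Sydsæter [**13**]. Aseev and Kryazhimskii [**1**] relate it to an explicit formula for the shadow prices. The closest result to ours is that of Khlopin [**9**], who obtains Michel's condition together with a limiting gradient formula for uniformly overtaking optimal solutions. He still assumes that the optimal criterion converges. As Belyakov [**3**] observes, the condition is established only for convergent criteria, possibly after a constant has been subtracted from the utility.

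Conditions that allow divergence are of other kinds. Those of [**2**, **3**, **10**] use the sensitivity of the criterion to the state when the control is frozen. Kamihigashi [**8**] treats interior paths of reduced form models and shows that homogeneous returns yield the standard transversality condition; see also [**4**].

In Section 2 we determine what Michel's condition becomes when nothing is assumed about the behavior of the criterion (Theorem 1). We then prove a converse, which identifies the possible values of the Hamiltonian when the multiplier is unique and normal (Theorem 2). In Section 3 time translation is replaced by a family of symmetries, which may be one-sided and need not commute (Theorem 3). Section 4 contains examples, and the Appendix contains all the proofs.

Several ideas are borrowed. The shift of the tail is Michel's, and the rescaling of the tail in homogeneous problems is used in [**8**]. Needle variations and the separation argument are classical [**12**], as is Noether's theorem for control problems [**14**]. The contribution is to determine, or bound, the *values* of the Noether integrals for one common multiplier, with no convergence, concavity, or interiority assumption.

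## 2. NECESSARY CONDITIONS WITHOUT CONVERGENCE OF THE CRITERION

We consider the criterion

$$(1)\qquad \int_0^\infty e^{-rt}g(X(t),C(t))\,dt,$$

to be maximized under

$$(2)\qquad \dot X(t)=f(X(t),C(t)),\qquad X(0)=X_0 .$$

The rate $r$ is any real number. States lie in an open set $E\subset\mathbb R^n$ and controls in a topological space $B$. The functions $f,g,f_X,g_X$ are continuous on $E\times B$. Controls are right-continuous, have left limits, and have finitely many jumps on each bounded interval. For a trajectory $(X,C)$, let $J_{X,C}(t)$ be the integral (1) stopped at $t$. For the trajectory $(\bar X,\bar C)$ under study we write simply $J(t)$, and we call $u(t)=g(\bar X(t),\bar C(t))$ its *utility path*.

A class of *admissible* solutions of (2) on $[0,\infty)$ is given. We require only that it contain every solution which, for large $t$, coincides with $(\bar X,\bar C)$ or with a time translate of it. It may be the class of all solutions. It may also be defined by a terminal condition such as $\liminf X(t)\ge0$, or, as in [**11**], by convergence of (1).

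DEFINITIONS: The trajectory $(\bar X,\bar C)$ is *weakly overtaking optimal* if

$$\liminf_{t\to\infty}\,[J_{X,C}(t)-J(t)]\le0$$

for every admissible $(X,C)$. It is *overtaking optimal* if the same holds with $\limsup$.

A *multiplier* consists of a number $a\ge0$ and a continuous function $P$, with $(a,P(0))\neq0$, such that

$$(3)\qquad \dot P=-ae^{-rt}g_X(\bar X,\bar C)-P\cdot f_X(\bar X,\bar C),$$

$$(4)\qquad M(t):=ae^{-rt}u(t)+P(t)\cdot\dot{\bar X}(t)=\max_{c\in B}\,\{ae^{-rt}g(\bar X(t),c)+P(t)\cdot f(\bar X(t),c)\},$$

$$(5)\qquad M(t)=M(0)-raJ(t).$$

The multiplier is *normal* if $a>0$. The trajectory is *regular* if its multiplier is normal and unique up to a positive factor; we then take $a=1$.

Relation (5) is the usual equation for the time derivative of the Hamiltonian. It leaves the constant $M(0)$ undetermined. To locate this constant, put $W=\dot J+rJ$ and $\ell(s)=\int_0^se^{-rv}dv$. For $s>0$ define

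$$(6)\qquad q_s(t)=\frac{J(t+s)-e^{-rs}J(t)}{\ell(s)}=\frac1{\ell(s)}\int_0^s e^{-r(s-v)}W(t+v)\,dv .$$

This is a weighted mean of $W$ over $[t,t+s]$. Let $\underline q_s$ and $\bar q_s$ be its lower and upper limits as $t\to\infty$, and set

$$\alpha=\inf_{s>0}\underline q_s,\qquad \beta=\sup_{s>0}\bar q_s .$$

These two numbers may be infinite. They depend only on $r$ and $u$, and $\liminf W\le\alpha\le\beta\le\limsup W$.

THEOREM 1: (i) *A weakly overtaking optimal trajectory of problem* (1), (2) *has a multiplier such that*

$$(7)\qquad M(0)\ge ab\ \text{ for every real } b<\alpha,\qquad M(0)\le ab\ \text{ for every real } b>\beta .$$

*In particular, $a\alpha\le M(0)\le a\beta$ if $\alpha$ and $\beta$ are finite. If this multiplier is normal, then*

$$(8)\qquad \liminf_{t\to\infty}P(t)\cdot\dot{\bar X}(t)\le0\le\limsup_{t\to\infty}P(t)\cdot\dot{\bar X}(t).$$

(ii) *If the trajectory is overtaking optimal and regular, then $\alpha=\beta=M(0)$. Equivalently, $\int_0^se^{rv}P(t+v)\cdot\dot{\bar X}(t+v)\,dv\to0$ as $t\to\infty$, for every $s>0$.*

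COROLLARY 1: *Let the trajectory be weakly overtaking optimal, and take the multiplier of Theorem* 1.

(i) *If $J$ converges, then $M(t)=ra\int_t^\infty e^{-rv}u(v)\,dv$.*

(ii) *If $r=0$ and $u(t)$ has a finite limit $u^*$, then $M(t)\equiv au^*$, whether or not $\int_0^\infty(u-u^*)\,dt$ converges.*

(iii) *Let $r>0$ and let the trajectory be regular. If it is overtaking optimal, or if $u$ is bounded above or below, then $J$ converges and $M(t)\to0$.*

REMARKS: Part (i), applied to the class of trajectories with a convergent criterion, is Michel's theorem. Part (ii) is Ramsey's saving rule, with no condition on the speed at which utility approaches its limit. Part (iii) turns Michel's convergence hypothesis into a conclusion.

The quantity $P\cdot\dot{\bar X}$ is the value of net investment. Its convergence to zero is the investment value transversality condition of Dasgupta and Mitra [**5**]. Relation (8) is the form of that condition which survives under weak overtaking.

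An optimal trajectory is regular if, for example, at some date the control is interior to a Euclidean control set, the data are differentiable in $c$, and $f_c$ has rank $n$. Indeed, (4) then determines $P$ at that date as a multiple of $a$.

For regular trajectories we have an exact converse.

THEOREM 2: *Fix $r$, a continuously differentiable function $u$ on $[0,\infty)$, and a real number $m$.*

(i) *Some problem* (1), (2) *has a regular, weakly overtaking optimal trajectory with utility path $u$ and $M(0)=m$ if and only if*

$$(9)\qquad \limsup_{s\downarrow0}\underline q_s\le m\le\liminf_{s\downarrow0}\bar q_s .$$

*When $\alpha$ and $\beta$ are finite,* (9) *is equivalent to $\alpha\le m\le\beta$.*

(ii) *Some such problem has a regular, overtaking optimal trajectory with utility path $u$ and $M(0)=m$ if and only if $\alpha=\beta=m$.*

*In both cases one may take $n=1$ and $B=[-1,1]$, with all trajectories admissible.*

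## 3. APPLICATION OF SYMMETRIES TO TRANSVERSALITY

Theorem 1 is one scalar condition on $n$ shadow prices. Further symmetries give further conditions, and we show that they all hold for the same multiplier.

In this section the equation is $\dot X=f(t,X,C)$ and the integrand is $L(t,X,C)$. Both functions are continuous on $I\times E\times B$, together with their derivatives in $(t,X)$, where $I=(t_-,\infty)$ and $-\infty\le t_-<0$. The preceding definitions apply with $L$ in place of $e^{-rt}g$, and with (5) replaced by the requirement that $M$ be continuous and $\dot M=aL_t+P\cdot f_t$. Let $\Omega=I\times E\times\mathbb R$. Its last coordinate $y$ records the accumulated criterion.

DEFINITION: A *symmetry* is a family of maps $\gamma_s:\Omega\to\Omega$, $s\ge0$, of the form

$$\gamma_s(t,x,y)=\big(\theta_s(t),\,S_s(t,x),\,e^{\kappa s}y+\mu_s(t)\big),$$

with the following properties. It is continuously differentiable in $(s,t,x,y)$, $\gamma_0$ is the identity, and $\gamma_{s+v}=\gamma_s\circ\gamma_v$. Each $\theta_s$ has a positive derivative and tends to infinity with $t$. There is a control $U_s(t,x,c)\in B$, jointly continuous and with $U_0=c$, such that

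$$(10)\qquad \partial_tS_s+\partial_xS_s\,f(t,x,c)=\theta_s'(t)\,f(\theta_s,S_s,U_s),$$

$$(11)\qquad e^{\kappa s}L(t,x,c)+\mu_s'(t)\le\theta_s'(t)\,L(\theta_s,S_s,U_s).$$

The symmetry is *two-sided* if all this holds for every real $s$. Its *inverse* $(\gamma_{-s})_{s\ge0}$ is then also a symmetry.

By (10), a symmetry carries trajectories to trajectories. Fix any family $\mathcal S$ of symmetries. When we call a member of $\mathcal S$ two-sided, it is understood that its inverse belongs to $\mathcal S$. The requirement on the admissible class is now the following: it contains every trajectory from $X_0$ which, for large $t$, is the image of $(\bar X,\bar C)$ under a finite composition of maps taken from members of $\mathcal S$. This is automatic when all trajectories are admissible.

Write the generator of a symmetry as $\xi=\partial_s\gamma_s|_{s=0}=(\tau(t),\eta(t,x),\kappa y+\psi(t))$. The induced variations of the state and of the criterion, at a fixed date, are

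$$\delta X=\eta(t,\bar X)-\tau\dot{\bar X},\qquad \delta J=\kappa J+\psi-\tau\dot J .$$

The *Noether function* of a multiplier is

$$(12)\qquad N=P\cdot\delta X+a\,\delta J=-M\tau+P\cdot\eta+a(\kappa J+\psi).$$

Finally, for large $t$ let

$$d_s(t)=e^{\kappa s}J(t)+\mu_s(t)-J(\theta_s(t)),$$

and define the *gain* of the symmetry by

$$\pi=\liminf_{s\downarrow0}\ \frac1s\,\liminf_{t\to\infty}d_s(t)\in[-\infty,\infty].$$

We shall see that $\pi\ge\liminf\delta J$.

THEOREM 3: (i) *A weakly overtaking optimal trajectory has one multiplier such that, for every symmetry in $\mathcal S$, the function $N$ is nonincreasing and*

$$(13)\qquad N(t)\ge ab\qquad\text{for all } t\ge0 \text{ and all real } b<\pi .$$

*For a two-sided symmetry, $N$ is constant.*

(ii) *If the trajectory is overtaking optimal and regular, then for every two-sided symmetry in $\mathcal S$ and every $s>0$,*

$$\lim_{t\to\infty}\int_0^se^{-\kappa v}\,(P\cdot\delta X)(\theta_v(t))\,dv=0 .$$

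COROLLARY 2: *For the multiplier of Theorem* 3(i) *and two-sided symmetries in $\mathcal S$, the following hold.*

(i) *If $a>0$, then $\liminf P\cdot\delta X\le0\le\limsup P\cdot\delta X$.*

(ii) *If $\delta J$ has a finite limit, then $P\cdot\delta X\to0$, even when $a=0$.*

(iii) *Suppose that $n$ of these symmetries have finite gains $\pi_i$, that their inverses have gains $-\pi_i$, and that the vectors $\delta_iX(t_0)$ are independent at some date $t_0$. Then $a>0$, and $P/a$ is determined by*

$$P(t_0)\cdot\delta_iX(t_0)=a\,[\pi_i-\delta_iJ(t_0)],\qquad i=1,\dots,n .$$

## 4. EXAMPLES

EXAMPLE 1—*Oscillating and divergent criteria*: Let $r>0$ and $u(t)=e^{rt}\cos t$. Then $J=\sin t$ and $\beta=-\alpha=\sqrt{1+r^2}$. By Theorem 2, each $m\in[\alpha,\beta]$ occurs for a regular, weakly overtaking optimal solution. Its Hamiltonian $m-r\sin t$ has no limit, so Michel's conclusion fails.

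For $r=0$ and $u=\cos t$, the constant Hamiltonian can be any number in $[-1,1]$. It need not equal the long-run average of utility.

Normality is needed in (8). Maximize $\int_0^\infty x\,dt$ with $\dot x=c\in[0,1]$, as in [**3**]. The solution is $\bar c=1$, and $\alpha=+\infty$. Every multiplier has $a=0$ and a constant $P>0$. Thus $M=P\dot{\bar x}>0$, which agrees with (7) but not with (8).

EXAMPLE 2—*The counterexamples of Halkin and Michel*: In Halkin's problem, $r=0$, $f=g=(1-x)c$, and $x(0)=0$; take $B=[0,2]$. The control $\bar c=1$ is overtaking optimal, and $P\equiv-a\ne0$. The maps $(t,\,1-e^s(1-x),\,e^sy)$ form a two-sided symmetry, with $\delta J=J\to1$. The transversality condition given by Corollary 2 is therefore $P(t)(\bar x(t)-1)\to0$, and it does hold.

Michel's example of abnormality has $L=e^{-t}(2x+c)$, $f=2x+c$, $c\le0$, and $x(0)=0$. The solution $\bar x=\bar c=0$ is overtaking optimal among all trajectories. The maps $(t,\,x+se^{2t},\,y+2se^t)$ form a symmetry of gain $+\infty$, so (13) forces $a=0$.

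EXAMPLE 3—*Homogeneous growth models*: In problem (1), (2), let $E$ be a cone and let all trajectories be admissible. Suppose that, for a continuous $U_s$ with $U_0=c$ and all real $s$,

$$f(e^sx,U_s)=e^sf(x,c),\qquad g(e^sx,U_s)=e^{\kappa s}g(x,c).$$

Then $(t,e^sx,e^{\kappa s}y)$ is a symmetry, with $\delta X=\bar X$ and $\delta J=\kappa J$. If $J$ converges along a weakly overtaking optimal solution, one multiplier satisfies both

$$M(t)=ra\int_t^\infty e^{-rv}u\,dv\qquad\text{and}\qquad P(t)\cdot\bar X(t)=\kappa a\int_t^\infty e^{-rv}u\,dv .$$

This joins the conditions of Michel and Kamihigashi, and corner solutions are allowed. With two capital goods, if $\dot{\bar X}$ and $\bar X$ are independent at some date, the two conditions imply $a>0$ and determine $P/a$.

The second condition is not implied by the first. Take $f=cx$, $g=(1-c)x$, $c\in[0,1]$, $x(0)=1$, and $r>1$. The criterion up to $T$ equals

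$$1-e^{-rT}x(T)-(r-1)\int_0^Te^{-rt}x\,dt,$$

so $\bar c=0$, $\bar x=1$ is optimal. The multipliers are $P=ae^{-rt}/r+b$ with $a\ge0$, $b\le0$, and $(a,b)\ne0$. All of them, including the abnormal ones, satisfy Michel's condition. The second condition selects $b=0$.

## 5. CONCLUSION

The vanishing of the Hamiltonian is the convergent case of the bounds (7), and Theorem 2 shows that these bounds cannot be tightened when they are finite. Other symmetries yield conditions of the same kind for the same multiplier. We have not treated state constraints or nonsmooth data. Nor do we claim that our multiplier also satisfies the limiting gradient formulas of [**9**, **10**].

## APPENDIX

We first work in the setting of Section 3. Put

$$w=(t,x,y),\qquad F(w,c)=(1,f,L),\qquad \mathbf e=(0,0,1),\qquad \bar w(t)=(t,\bar X(t),J(t)).$$

Write $\bar F(t)$ and $\bar F_w(t)$ for $F$ and $F_w$ evaluated at $(\bar w(t),\bar C(t))$. Call $(t,x,y)$ *attainable* if some trajectory from $X_0$ reaches $x$ at date $t$ with accumulated criterion at least $y$.

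Let $K_T$ be the set of solutions $\Lambda=(-M,P,a)$ of $\dot\Lambda=-\Lambda\bar F_w$ such that $|\Lambda(0)|=1$, $a\ge0$, and

$$(14)\qquad \Lambda(t)F(\bar w(t),c)\le0=\Lambda(t)\bar F(t)$$

for all $c\in B$ and all continuity points $t\in(0,T)$ of $\bar C$. The component $a$ is constant, because $F$ does not depend on $y$. Identifying $\Lambda$ with $\Lambda(0)$, we see that the sets $K_T$ are compact and decrease with $T$.

The intersection of the $K_T$ is the set of normalized multipliers. Indeed, (14) extends to all dates by right-continuity, and $(a,P)=0$ would imply $M=0$. Note also that $N(t)=\Lambda(t)\xi(\bar w(t))$.

LEMMA 1: *Let $T>0$.*

(a) *Let $\Gamma:[0,s_0]^j\to\Omega$ be continuous, with $\Gamma(s)=\bar w(T)+\sum s_i\zeta_i+o(|s|)$. If no point $\Gamma(s)+\varepsilon\mathbf e$ with $\varepsilon>0$ is attainable, then some $\Lambda\in K_T$ satisfies $\Lambda(T)\zeta_i\ge0$ for all $i$.*

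(b) *If $\Lambda(T)\zeta<0$ for all $\Lambda\in K_T$, and $w(s)=\bar w(T)+s\zeta+o(s)$, then $w(s)$ is attainable for all small $s>0$.*

PROOF: Let $\Phi$ be the transition matrix of $\dot z=\bar F_wz$. Let $Q$ be the convex cone generated by the vectors

$$-\mathbf e,\qquad \Phi(T,t)F(\bar w(t),c),\qquad -\Phi(T,t)\bar F(t),$$

with $t$ and $c$ as in (14). The nonzero linear forms that are nonpositive on $Q$ are exactly the positive multiples of the $\Lambda(T)$, $\Lambda\in K_T$.

Take generators $v_1,\dots,v_k$ and a small $z\in\mathbb R^k_+$, and modify $\bar C$ on $[0,T]$ as follows. If $v_i$ is of the second type, insert at date $t$ an arc of duration $z_i$ with constant control $c$. If it is of the third type, delete an arc of duration $z_i$ just after $t$. Operations at the same date are performed in succession. Solve the autonomous system $\dot w=F(w,C)$ from $\bar w(0)$ with the modified control, and subtract $z_i\mathbf e$ from the end point for each $v_i$ of the first type.

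The resulting point $A(z)$ is attainable, since its first coordinate is the elapsed time. It is continuous in $z$. Each operation displaces the solution by $z_iF(\bar w(t),c)$ or $-z_i\bar F(t)$, up to $o(|z|)$. Differentiability with respect to initial conditions therefore gives the usual formula for needle variations:

$$A(z)=\bar w(T)+\sum z_iv_i+o(|z|).$$

We use the following covering property. Let $G$ be continuous near $0$ in $\mathbb R^k_+$, with $G(z)=Dz+o(|z|)$, and let $v$ be interior to $D\mathbb R^k_+$. Then there is $\rho>0$ such that, for all small $s>0$, the range of $G$ contains $sv'$ whenever $|v'-v|\le\rho$.

To prove it, choose a simplex in $D\mathbb R^k_+$ containing a closed ball $V$ with center $v$ and radius $2\rho$. Barycentric coordinates give a continuous right inverse $\chi:V\to\mathbb R^k_+$ of $D$. For small $s$, the map $p\mapsto v'+p-G(s\chi(p))/s$ sends $V$ into itself. Brouwer's theorem gives a fixed point, at which $G(s\chi(p))=sv'$.

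If the conclusion of (a) fails, then $Q$ and the vectors $-\zeta_i$ generate the whole space as a convex cone. Finitely many generators suffice for this. Apply the covering property to $G(z,s)=A(z)-\Gamma(s)$ and $v=\mathbf e$. It gives $A(z)=\Gamma(s)+\varepsilon\mathbf e$ with $\varepsilon>0$, a contradiction.

In (b), the separation theorem shows that $\zeta$ is interior to $Q$. It is then interior to a cone spanned by finitely many generators. Apply the covering property to $G=A-\bar w(T)$ and $v=\zeta$. ∎

LEMMA 2: *For every symmetry and every $\Lambda\in K_T$, the function $N$ is nonincreasing on $[0,T]$.*

PROOF: Put $w_s(t)=\gamma_s(\bar w(t))$ and $c_s(t)=U_s(t,\bar X(t),\bar C(t))$. By (10) and (11),

$$\dot w_s=\theta_s'F(w_s,c_s)-k_s\mathbf e,\qquad k_s\ge0 .$$

Using (14) and $a\ge0$, we obtain, except at finitely many dates,

$$\frac d{dt}\,\Lambda(w_s-\bar w)\le\theta_s'\,\Lambda\,[F(w_s,c_s)-F(\bar w,c_s)]-\Lambda\bar F_w\,(w_s-\bar w).$$

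As $s\downarrow0$, we have $w_s-\bar w=s\xi(\bar w)+o(s)$ and $\theta_s'\to1$, uniformly on $[0,T]$. Moreover $F_w(\bar w+v(w_s-\bar w),c_s)\to\bar F_w$, uniformly in $t\in[0,T]$ and $v\in[0,1]$. This follows from compactness on each of the finitely many intervals of continuity of $\bar C$. The right-hand side is therefore $o(s)$ uniformly. Integrate between two dates, divide by $s$, and let $s\downarrow0$. ∎

PROOF OF THEOREM 3(i): Call *path* a continuous, piecewise $C^1$ curve $(t,X(t),y(t))$, $t\ge t_1$, where $(X,C)$ solves the state equation and $\dot y\le L(t,X,C)$. Call it *good* if $\liminf\,[y(t)-J(t)]\ge0$. Every tail of $\bar w$ is a good path. By (10) and (11), symmetries carry paths to paths.

Fix a symmetry and a real $b<\pi$, and put $\tilde\gamma_s=\gamma_s-bs\,\mathbf e$. If $\tilde y$ is the last coordinate of the image of a path under $\tilde\gamma_s$, then

$$\tilde y(\theta_s(t))-J(\theta_s(t))=e^{\kappa s}[y(t)-J(t)]+d_s(t)-bs .$$

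For all small $s\ge0$ we have $\liminf_td_s(t)\ge bs$. For these $s$, the map $\tilde\gamma_s$ thus carries good paths to good paths. No uniformity in $s$ of the limit in $t$ is needed.

Now fix $T>0$, finitely many symmetries $\gamma^1,\dots,\gamma^j$ in $\mathcal S$, and real numbers $b_i<\pi_i$. For small $s\in\mathbb R^j_+$, the point

$$\Gamma(s)=\tilde\gamma^1_{s_1}\circ\cdots\circ\tilde\gamma^j_{s_j}(\bar w(T))$$

is the initial point of a good path. Suppose that $\Gamma(s)+\varepsilon\mathbf e$ were attainable with $\varepsilon>0$. Reaching it, and then following that path, would give an admissible trajectory with $\liminf\,[J_{X,C}-J]\ge\varepsilon$. This contradicts optimality.

Lemma 1(a) therefore applies, with $\zeta_i=\xi_i(\bar w(T))-b_i\mathbf e$. It gives $\Lambda\in K_T$ with $N_i(T)\ge ab_i$ for every $i$. By Lemma 2, $N_i(t)\ge ab_i$ on all of $[0,T]$.

For each $T$ and each finite list of pairs $(\gamma^i,b_i)$, the elements of $K_T$ with this last property form a nonempty compact set. These sets have the finite intersection property: take the largest $T$ and merge the lists. Any common element is a multiplier satisfying (13).

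Monotonicity of $N$ follows from Lemma 2. Since the inverse of a two-sided symmetry has Noether function $-N$, the function $N$ is constant in that case. ∎

LEMMA 3: *Let the trajectory be regular. Take a symmetry in $\mathcal S$ and $b>N(0)$. For all small $s>0$, weak overtaking optimality implies $\liminf_td_s(t)\le bs$, and overtaking optimality implies $\limsup_td_s(t)\le bs$.*

PROOF: The compact sets $K_T$ decrease to a single point, at which $N(0)-ab<0$. For large $T$, this inequality holds on all of $K_T$. By Lemma 2, every $\Lambda\in K_T$ then satisfies

$$\Lambda(T)\,[\xi(\bar w(T))-b\mathbf e]=N(T)-ab<0 .$$

By Lemma 1(b), the point $\gamma_s(\bar w(T))-bs\,\mathbf e$ is attainable for all small $s>0$. Continue from it along the image of the optimal trajectory. The result is admissible, and for large $t$ it satisfies

$$J_{X,C}(\theta_s(t))-J(\theta_s(t))\ge d_s(t)-bs .$$

Both assertions follow from the definitions of optimality. ∎

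PROOF OF THEOREM 3(ii): We first record two identities, valid for any symmetry and large $t$. The composition law gives

$$(15)\qquad d_{s+v}(t)=e^{\kappa v}d_s(t)+d_v(\theta_s(t)).$$

It also gives $\partial_s\gamma_s=\xi\circ\gamma_s$. In particular $s\mapsto\theta_s(t)$ solves a scalar autonomous equation, and so is monotone. Hence $\partial_sd_s=\kappa d_s+\delta J(\theta_s(t))$ for almost every $s$, and

$$(16)\qquad d_s(t)=\int_0^se^{\kappa(s-v)}\,\delta J(\theta_v(t))\,dv .$$

Since $\theta_v(t)\ge\min\{t,\theta_s(t)\}$ for $0\le v\le s$, this proves the inequality $\pi\ge\liminf\delta J$ announced in Section 3.

Now let the symmetry be two-sided, so that $N$ is constant. Fix $s>0$ and $b>N$. Iterate (15) with step $s/j$, where $j$ is large, and apply Lemma 3:

$$\limsup_{t\to\infty}d_s(t)\le\frac{bs}{j}\sum_{i=0}^{j-1}e^{\kappa is/j}.$$

Letting $j\to\infty$ and $b\downarrow N$ gives $\limsup_td_s(t)\le N\int_0^se^{\kappa v}dv$.

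The same argument for the inverse gives $\limsup_td_{-s}(t)\le-N\int_0^se^{-\kappa v}dv$. By (15), $d_s(t)=-e^{\kappa s}d_{-s}(\theta_s(t))$. Consequently

$$(17)\qquad \lim_{t\to\infty}d_s(t)=N\int_0^se^{\kappa v}dv .$$

Substituting $\delta J=N-P\cdot\delta X$ in (16) gives the conclusion. ∎

PROOF OF COROLLARY 2: Here $N$ is constant and $P\cdot\delta X=N-a\,\delta J$. Apply (13) to the symmetry and to its inverse. We get $N\ge ab$ for $b<\liminf\delta J$, and $N\le ab$ for $b>\limsup\delta J$. This proves (i) and (ii).

In (iii), the same two applications give $N_i=a\pi_i$, which is the stated system. If $a=0$, that system forces $P(t_0)=0$, which is impossible. ∎

PROOF OF THEOREM 1: Take $I=\mathbb R$ and $L=e^{-rt}g$. Let $\mathcal S$ consist of the symmetry $\gamma_s(t,x,y)=(t+s,x,e^{-rs}y)$, with $U_s=c$, and its inverse. By (5), $N=-M-raJ=-M(0)$. Moreover, for $s>0$,

$$(18)\qquad d_s(t)=-\ell(s)q_s(t),\qquad d_{-s}(t+s)=e^{rs}\ell(s)q_s(t).$$

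The gain of $\gamma$ is thus at least $-\beta$, and that of its inverse is at least $\alpha$. So (13) gives (7). Since $P\cdot\dot{\bar X}=M(0)-aW$, (8) follows when $a>0$.

Under the assumptions of (ii), formulas (17) and (18) give $q_s(t)\to M(0)$ for every $s>0$. By (6), this is equivalent to the stated limit. ∎

PROOF OF COROLLARY 1: If $J(t)\to J_\infty$, then $q_s(t)\to rJ_\infty$. Hence $M(0)=raJ_\infty$, and (5) gives (i). In (ii), $W=u$, so $\alpha=\beta=u^*$.

In (iii), suppose first that the trajectory is overtaking optimal, and put $Z=J-M(0)/r$. By Theorem 1(ii), $Z(t+1)-e^{-r}Z(t)\to0$. As $Z$ is locally bounded and $e^{-r}<1$, it follows that $Z\to0$.

Suppose next that $u$ is bounded below. If $J$ does not converge, it tends to $+\infty$, and so does $W=e^{-rt}u+rJ$. Then $\alpha=+\infty$, and (7) forces $a=0$, contrary to regularity. The case of an upper bound is symmetric. Once $J$ converges, $M(t)\to0$ by (i). ∎

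PROOF OF THEOREM 2: *Necessity.* In (ii) this is Theorem 1(ii). For (i), apply Lemma 3 to the translation and to its inverse, whose Noether constants are $-m$ and $m$. By (18), this gives the two inequalities in (9).

*The case of finite $\alpha$ and $\beta$.* We use the standard argument for subadditive functions (see [**7**, Chapter VII]). Fix $v>0$ and write $v=js+s'$, with $j$ an integer and $0\le s'<s$. By (6), $q_v(t)$ is a convex combination of $j$ translates of $q_s$ and, if $s'>0$, one translate of $q_{s'}$. The weights do not depend on $t$, and the last one is $O(s)$. Hence

$$\bar q_v\le\bar q_s+O(s)(\beta-\alpha).$$

Letting $s\downarrow0$ and taking the supremum over $v$ gives $\bar q_s\to\beta$. In the same way $\underline q_s\to\alpha$. So (9) reads $\alpha\le m\le\beta$.

*Sufficiency: construction of the problem.* Assume (9). Extend $u$ to a $C^1$ function on $\mathbb R$, and extend $J$ and $\ell$ by their integral formulas. Put

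$$\Delta(z,T)=e^{-rz}J(T-z)-J(T)+m\,\ell(z),\qquad h(z)=\liminf_{T\to\infty}\Delta(z,T).$$

Then $h(0)=0$ and, for $s>0$,

$$h(s)=\ell(s)(m-\bar q_s),\qquad h(-s)=e^{rs}\ell(s)(\underline q_s-m).$$

By (9), $\max\{h(z),0\}=o(|z|)$ as $z\to0$. We can therefore choose $z_0\in(0,1/2]$ and a continuous nondecreasing function $\rho$ on $[0,\infty)$, with $\rho(0)=0$, such that $h(z)\le|z|\rho(|z|)$ for $|z|\le z_0$. The function

$$\omega(z)=e^{|r|}\int_0^{2|z|}\rho(v)\,dv$$

is nonnegative, convex, and $C^1$. It satisfies $\omega(0)=\omega'(0)=0$, and $e^{-|r|}\omega\ge h$ on $[-z_0,z_0]$.

Let $k(x)=\max_{0\le v\le x+1}|m-W(v)|$. Choose a $C^1$ function $\phi:\mathbb R\to(0,1/2]$ such that

$$\sigma:=\int_0^\infty\phi\,dx\le z_0,\qquad \int_0^\infty\phi k\,dx<\infty .$$

Put $M_*(x)=m-rJ(x)$. With $E=\mathbb R$, $B=[-1,1]$, and $X_0=0$, define

$$f(x,c)=\frac1{1+\phi(x)c},\qquad g(x,c)=\frac{u(x)+e^{rx}\phi(x)\,[M_*(x)c-\omega(c)]}{1+\phi(x)c}.$$

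The control $\bar C=0$ gives $\bar X(t)=t$, with utility path $u$.

*Optimality.* Along any trajectory $2/3\le\dot x\le2$, so $x$ can serve as the independent variable. The lag $z=t-x$ satisfies $dz/dx=\phi c$. Hence $|z|\le\sigma$, and $z$ has a limit $z_\infty$. Let $x_T$ and $z_T$ be the state and the lag at date $T$. We have

$$e^{-rt}g\,dt=e^{-rz}\Big[\dot J(x)+M_*(x)\frac{dz}{dx}-\phi\,\omega(c)\Big]dx=d\big[e^{-rz}J(x)+m\,\ell(z)\big]-e^{-rz}\phi\,\omega(c)\,dx,$$

and therefore

$$(19)\qquad J_{X,C}(T)-J(T)=\Delta(z_T,T)-\int_0^{x_T}e^{-rz}\phi\,\omega(c)\,dx .$$

Since $\partial_z\Delta=e^{-rz}[m-W(T-z)]$ and $k$ is nondecreasing, for large $T$

$$|\Delta(z_T,T)-\Delta(z_\infty,T)|\le e^{|r|}k(x_T)\int_{x_T}^\infty\phi\,dx\le e^{|r|}\int_{x_T}^\infty\phi k\,dx,$$

and this tends to zero. Jensen's inequality for the probability measure $\phi\,dx/\sigma$, followed by convexity of $\omega$ and $\sigma\le1$, gives

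$$\int_0^\infty e^{-rz}\phi\,\omega(c)\,dx\ge e^{-|r|}\sigma\,\omega(z_\infty/\sigma)\ge e^{-|r|}\omega(z_\infty)\ge h(z_\infty).$$

The lower limit of (19) is thus nonpositive, and $\bar C=0$ is weakly overtaking optimal. If $\alpha=\beta=m$, then (9) holds and $\Delta(z,T)\to0$ for every $z$. The upper limit of (19) is then nonpositive, and $\bar C=0$ is overtaking optimal.

*Regularity.* A multiplier exists by Theorem 1. For any multiplier, the derivative of the Hamiltonian in $c$ vanishes at the interior point $c=0$:

$$a\,\phi(t)M_*(t)-\phi(t)\,[ae^{-rt}u(t)+P(t)]=0 .$$

Thus $P=a(M_*-\dot J)$ and $M=aM_*$. It follows that $a>0$, that the multiplier is unique up to a positive factor, and that $M(0)=m$ when $a=1$. ∎
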